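# Root-$n$ estimation from ranks for transformed ARMA models with smooth, light-tailed innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a series $Y_t$ for which $\Lambda(Y_t)$ is a stationary ARMA process. The increasing function $\Lambda$, the filter and the innovation distribution $F$ are all unknown, and no covariate is observed. The filter is nontrivial, with bounded orders and with roots bounded away from the unit circle. It need not be causal or invertible unless $F$ is normal. The innovation density is smooth and has tails of normal order, within known bounds. We prove that a rank procedure attains the rate $n^{-1/2}$ for $\Lambda$ locally uniformly, for the filter, and for $F$ in $L^1$. If the orders are correctly specified and the bounds hold strictly, the estimators of $\Lambda$ and of the ARMA coefficients have a joint Gaussian limit. No bandwidth and no smoothness of $\Lambda$ are needed.

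## 1. Introduction

Consider observations $Y_1,\dots,Y_n$ generated by
$$\Lambda(Y_t)=X_t,\qquad \alpha(B)X_t=\beta(B)\varepsilon_t. \tag{1}$$
Here $\Lambda$ is strictly increasing, $B$ is the backshift operator, $\alpha$ and $\beta$ are polynomials, the $\varepsilon_t$ are iid with distribution $F$, and $X$ is the stationary solution. A power function for $\Lambda$ and a normal $F$ give the time series version of the model of Box and Cox (1964). An arbitrary $\Lambda$ with normal $F$ gives the Gaussian copula ARMA model. In signal processing, (1) is a Wiener system with unobserved input. We treat $\Lambda$, $\alpha$, $\beta$ and $F$ as unknown.

For the regression model $\Lambda(Y)=Z+\varepsilon$, Horowitz (1996) and Ye and Duan (1997) showed that both $\Lambda$ and $F$ can be estimated at rate $n^{-1/2}$. Chen (2002) gave a rank estimator of $\Lambda$, and Chiappori, Komunjer and Kristensen (2015) allowed a nonparametric regression function. All these methods compare the distributions of $Y$ at different values of an observed covariate.

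Ye and Duan (1997, Section 5) proposed the stationary semiparametric ARMA model as a further problem. It presents two obstacles. In a causal invertible model, the role of $Z$ is played by the linear predictor of $X_t$. This is unobserved and, when there is a moving average part, depends on $\Lambda$ through the entire past. Without causality or invertibility, $\varepsilon_t$ is not independent of the observed past, and the regression structure disappears.

The results we know for time series make one of the two functions known or parametric. With $\Lambda$ known, Lii and Rosenblatt (1996) and Velasco (2022) estimate noncausal and noninvertible models. Chen and Fan (2006) allow an arbitrary marginal distribution in Markov models with a parametric copula; Pappert and Joe (2026) study copula analogues of ARMA models. Vanbeylen, Pintelon and Schoukens (2009) take the input to be normal. Closest to our setting, Taleb, Solé and Jutten (2001) give an algorithm that inverts a Wiener system by making the residuals independent. We use their principle. We know of no earlier rate of convergence for (1) with both functions unspecified.

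We show that serial dependence can replace the covariate with no loss of rate, provided $F$ is smooth with tails of normal order. There are two main steps. First, the marginal law of $X_t$ is a convolution, and convolution acts compactly on perturbations of $F$ measured in a Wasserstein distance. Second, no nonzero infinitesimal change of the parameters preserves the law of the ranks. Together, these facts reduce the estimation error to finitely many moments of the residuals.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. The basic algorithm

Fix order bounds $d_1,d_2$ and constants $0<r<1<M$. Let $\mathcal A$ be the set of filters $a=(a_j)_{j\in\mathbb Z}$ with
$$a(z)=\sum_j a_jz^j=z^\ell\beta(z)/\alpha(z),\qquad |z|=1.$$
The real polynomials $\alpha,\beta$ have degrees at most $d_1,d_2$, satisfy $\alpha(1)=\beta(1)=1$, and have no zeros in $r<|z|<1/r$. The integer $\ell$ gives $a(z)$ winding number zero; it only relabels the innovations. Let $\pi$ be the inverse filter, so that $X=a*\varepsilon$ and $\varepsilon=\pi*X$. Let $\mathcal A_+$ be the causal invertible subclass, in which $\alpha\beta$ has no zeros in $|z|<1/r$.

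Let $\mathcal F$ be the set of distributions with a density $f=\exp(-\psi)$ such that
$$E\varepsilon_1=0,\qquad E|\varepsilon_1-\varepsilon_2|=1, \tag{2}$$
$$|\psi''|,\ |\psi'''|,\ |\psi''''|\le M,\qquad M^{-1}\le (F^{-1}\circ\Phi)'\le M. \tag{3}$$
Here $\Phi$ is the standard normal distribution function, and the bound on $\psi''''$ means that $\psi'''$ is Lipschitz. Condition (2) fixes the location and scale of $\Lambda$. The parameter space for $\theta=(a,F)$ is $\Theta=\mathcal A\times\mathcal F$ or $\Theta=\mathcal A_+\times\mathcal F$.

Write $G$ and $g$ for the distribution function and density of $X_t$. They are determined by $\theta$, and
$$\Lambda(y)=G^{-1}\{P(Y_t\le y)\}.$$
A candidate $\tilde\theta=(\tilde a,\tilde F)$ therefore converts ranks into values of $X_t$, and these into residuals. We check whether the residuals resemble an iid sample from $\tilde F$.

For this purpose put $J_u(x)=1(x>u)$ if $u\ge0$, and $J_u(x)=-1(x\le u)$ if $u<0$. Enumerate the nonzero, finitely supported rational sequences as $\omega^1,\omega^2,\dots$, and let
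$$s_m=\sum_{j:\,\omega^m_j\ne0}(1+|j|+|\omega_j^m|).$$
For a sequence $e=(e_j)$ define
$$T_0(e)(u)=\exp(\eta u^2)(e_0-u)J_u(e_0),\qquad T_m(e)=2^{-m}s_m^{-3}\exp\Big(i\sum_j\omega^m_je_j\Big).$$
The constant $\eta>0$ is specified below. Then $T=(T_0,T_1,\dots)$ takes values in $\mathcal H=L^2(\mathbb R)\oplus\ell^2(\mathbb C)$, which we regard as a real Hilbert space. Let $W_p$ denote the Wasserstein distance, that is, the $L^p$ distance between quantile functions.

(A1) Put $R_s=(\text{rank of }Y_s-\frac12)/n$ for $1\le s\le n$, and $R_s=\frac12$ for other $s$.

(A2) For each candidate compute $\tilde e_t=\sum_s\tilde\pi_{t-s}\tilde G^{-1}(R_s)$. Let $\tilde F_n$ be the empirical distribution of $\tilde e_1,\dots,\tilde e_n$, and let
$$\Delta_n(\tilde\theta)=\frac1n\sum_{t=1}^nT(\tilde e_{t+\cdot})-\int T\,d\tilde F^{\otimes\mathbb Z}.$$

(A3) Choose a measurable $\hat\theta\in\Theta$ that minimizes, to within $1/n$,
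$$\|\Delta_n(\tilde\theta)\|+W_{3/2}(\tilde F_n,\tilde F)/\log n. \tag{4}$$

(A4) Let $\hat a$ and $\hat G$ be the filter and marginal distribution of $\hat\theta$, and let $\hat\alpha,\hat\beta$ be polynomials representing $\hat a$. Let $\hat F$ be the empirical distribution of the residuals at $\hat\theta$, and put
$$\hat\Lambda(y)=\hat G^{-1}\Big(n^{-1}\sum_{t=1}^n1(Y_t\le y)\Big).$$

REMARK. By Lemma 1 there is a constant $C_0$, depending only on $\Theta$, such that $|\tilde e_t|\le C_0(\log n)^{1/2}$ and $|\tilde F^{-1}(\Phi(x))|\le C_0(1+|x|)$ for all candidates and all $n\ge2$. Any fixed $0<\eta\le1/(100C_0^2)$ may be used.

## 3. Theoretical results

ASSUMPTION 1. $\Lambda$ is strictly increasing, and $\Lambda(Y_t)=(a*\varepsilon)_t$ with $\theta=(a,F)\in\Theta$.

ASSUMPTION 2. $a(z)\not\equiv1$.

ASSUMPTION 3. Either $F$ is not normal, or $\Theta=\mathcal A_+\times\mathcal F$.

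The last condition in (3) is what we mean by tails of normal order. Given the other conditions in (3), it holds for some $M$ whenever $\liminf_{|e|\to\infty}\psi'(e)/e>0$. After standardization, finite normal mixtures qualify, as does any compactly supported distribution convolved with a normal one.

Assumption 2 is necessary, since the ranks of an iid sample carry no information about $F$. It implies that $a$ and $\pi$ each have at least two nonzero coefficients. Assumption 3 reflects the fact that a normal process does not determine the phase of its filter.

**THEOREM 1.** *Under Assumptions 1–3, for every $A<\infty$,*
$$\sup_{y:\,|\Lambda(y)|\le A}|\hat\Lambda(y)-\Lambda(y)|+\sum_j|\hat a_j-a_j|+\int_{-\infty}^{\infty}|\hat F(e)-F(e)|\,de=O_P(n^{-1/2}).$$

The orders may be overspecified in Theorem 1. As with the shifted median estimator of Ye and Duan, the distribution of $\hat F$ does not depend on $\Lambda$. For a limit distribution we require an interior point.

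ASSUMPTION 4. Condition (3) holds with a constant smaller than $M$. The polynomials $\alpha,\beta$ have exact degrees $d_1,d_2$ and no common zero, and they do not vanish at $0$ or on $r\le|z|\le1/r$.

Let $G_n$ be the empirical distribution of $X_1,\dots,X_n$. Put $\nu_n=n^{1/2}(G_n-G)$ and $Z_n=n^{1/2}\Delta_n(\theta)$.

**THEOREM 2.** *Under Assumptions 1–4, $(\nu_n,Z_n)$ converges weakly to a centered Gaussian element. There are bounded linear maps $\Gamma_1,\Gamma_2$ on $\mathcal H$, with $\Gamma_1$ taking values in the bounded continuous functions, such that*
$$n^{1/2}\{\hat\Lambda(y)-\Lambda(y)\}=\frac{\nu_n(x)}{g(x)}+\frac{(\Gamma_1Z_n)(x)}{g(x)}+o_P(1),\qquad x=\Lambda(y), \tag{5}$$
*uniformly over $|x|\le A$ for every $A<\infty$, and*
$$n^{1/2}(\hat\alpha-\alpha,\ \hat\beta-\beta)=\Gamma_2Z_n+o_P(1).$$
*In particular, these two errors converge jointly to a tight centered Gaussian limit.*

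The first term in (5) is the error of (A4) when $\theta$ is known. The second is the effect of estimating the filter and $F$. Theorem 2 also shows that, for nonnormal $F$, the ranks consistently reveal which roots of $\alpha$ and $\beta$ lie inside the unit circle.

SKETCH OF PROOF.

1. The error in $\tilde F$ is at most a multiple of the errors in $\tilde G$ and the filter, plus sampling error. This follows from the triangle inequality and the second term of (4).
2. The error in $\tilde G$ is bounded by the filter error and a *weaker* norm of the error in $\tilde F$. The comparison between the two norms is compact.
3. The linearized problem has no null direction. Hence finitely many of the $T_m$ control the weaker norm, up to a small multiple of the stronger one. This gives the rate $n^{-1/2}\log n$.
4. At that distance $\Delta_n$ is asymptotically affine. The component $T_0$ makes its derivative bounded below in a weak norm, which removes the logarithm. Theorem 2 then follows by orthogonal projection.

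Several tools come from earlier work. Velasco (2022) estimates ARMA models from characteristic functions of residuals. Compact conditional expectation operators are central to Breiman and Friedman (1985). Mixed derivatives of a log density are used to identify finite-dimensional post-nonlinear models by Achard and Jutten (2005) and Zhang and Hyvärinen (2009). The projection step is standard in minimum distance theory [Millar (1984)].

## 4. Implementation and extensions

Criterion (4) is not convex. We have not studied its numerical minimization, and we report no simulations. The results are for fixed $\theta$, and we do not claim that the estimators are efficient.

In two respects the results are narrower than those for regression. The rate for $F$ is in $L^1$ on the whole line rather than in a local supremum norm. Also, (3) is a global condition, and it excludes logistic and Student innovations. The tail restriction matters to the proof, since Lemma 2(a) fails for exponential tails. We leave the case of heavier tails open.

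## APPENDIX

Constants $c,C$ may depend on $\theta$, but not on $n$ or the candidate. For a filter $b$, write $|b|=\sum_j|b_j|$. Norms of functions of $\varepsilon_0$ or $X_0$ are taken under $F$ or $G$, respectively. For a candidate put
$$h=\tilde G^{-1}\circ G,\quad k=h-\mathrm{id},\quad v=\tilde F^{-1}\circ F-\mathrm{id},\quad b=\tilde\pi-\pi,\quad\delta=\|v\|_{3/2}+|b|.$$
Thus $\|k\|_p=W_p(\tilde G,G)$ and $\|v\|_p=W_p(\tilde F,F)$. Conditions (2) are linear in the quantile function, and they give
$$Ev(\varepsilon_0)=E\{v(\varepsilon_0)F(\varepsilon_0)\}=0. \tag{6}$$

Uniformly over $\mathcal F$, we have $c\exp(-Ce^2)\le f(e)\le C\exp(-ce^2)$ and $|\psi'(e)|\le C(1+|e|)$. The admissible polynomials form a compact set. By the Arzelà–Ascoli theorem, $\Theta$ is compact for the distance $|\cdot|+W_{3/2}$.

Fix $\rho\in(r,1)$. Cauchy's estimates give $|\tilde a_j|+|\tilde\pi_j|\le C\rho^{|j|}$. Moreover, $b(z)\beta(z)\tilde\beta(z)$ is a Laurent polynomial of bounded degree with coefficients $O(|b|)$. So $b$ lies in the closed cone
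$$\mathcal B=\Big\{b:\ \sum_jb_j=0,\ \ |b_j|\le C_1|b|\rho^{|j|}\text{ for all }j\Big\}$$
for some $C_1$. When $\mathcal A_+$ is used, we also require $b_j=0$ for $j<0$. Bounded subsets of $\mathcal B$ are precompact in $\ell^1$.

For conjugate exponents $1<p,q<\infty$, define the weak norm
$$\|v\|_{-,p}=\sup\{E[v(\varepsilon_0)\chi(\varepsilon_0)]:\ \|\chi\|_q+\|\chi'\|_q\le1\}.$$
Let $D_j=\partial/\partial\varepsilon_j$. For arbitrary $v\in L^p(F)$ and $b\in\ell^1$, define the linearized quantities
$$K(x)=E\big[(a*\{v(\varepsilon)-b*X\})_0\mid X_0=x\big],$$
$$\xi=\pi*K(X)+b*X,\qquad \zeta=\xi-v(\varepsilon),\qquad \mathcal L_m(v,b)=\sum_jE[D_jT_m(\varepsilon)\,\zeta_j].$$
Each $\mathcal L_m$ with $m\ge1$ is bounded on $L^p\times\ell^1$. The full map $\mathcal L=(\mathcal L_0,\mathcal L_1,\dots)$ is defined and bounded from $L^{3/2}\times\ell^1$ to $\mathcal H$.

Finally, put $\kappa_s=G^{-1}(R_s)-X_s$, so that $\tilde e=\tilde\pi*h(X+\kappa)$. Let $\bar G=\min(G,1-G)$. Let $P_n$ denote the average over time shifts by $1,\dots,n$.

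**PROOF OF THEOREM 1.** By Lemmas 4(c) and 5(b), criterion (4) is $O_P(n^{-1/2})$ at $\theta$. Hence, at $\tilde\theta=\hat\theta$,
$$\|\Delta_n\|=O_P(n^{-1/2}),\qquad W_{3/2}(\tilde F_n,\tilde F)=O_P(n^{-1/2}\log n). \tag{7}$$

For $m\ge1$, Lemma 4(b) shows that replacing $\tilde e$ by $\tilde\pi*h(X)$ changes the component $\Delta_{n,m}$ by $o_P(1)$, uniformly over $\Theta$. The variable $T_m(\tilde\pi*h(X))$ is bounded and is continuous in $\tilde\theta$. By the uniform ergodic theorem, $\Delta_{n,m}$ converges uniformly in probability to the continuous function
$$ET_m(\tilde\pi*h(X))-\int T_m\,d\tilde F^{\otimes\mathbb Z}.$$
By Lemma 6, these functions vanish simultaneously only at $\theta$. Compactness and (7) give $\delta=o_P(1)$. From now on $\delta,v,b,k,K$ refer to $\hat\theta$.

Combining (7) with Lemmas 4(c) and 2(c),
$$\delta\le C(\|v\|_{-,3/2}+|b|)+O_P(n^{-1/2}\log n).$$
Apply Lemma 8(a) with $\tau=1/(2C)$, and then Lemma 5(a) and (7). For a fixed $N$ we obtain
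$$\delta\le C'\sum_{m=1}^N|\mathcal L_m(v,b)|+O_P(n^{-1/2}\log n)=O_P(\delta^{1+\gamma}+n^{-1/2}\log n),$$
where $\gamma=1/120$. Thus $\delta=O_P(n^{-1/2}\log n)$.

Lemma 5(b) now applies, and with (7) it gives $\|\mathcal L(v,b)\|=O_P(n^{-1/2})$. By Lemmas 8(b) and 2(b),
$$|b|+\|K\|_1+\sup|gK|=O_P(n^{-1/2}).$$
Since $\hat a-a=-\hat a*a*b$, the claim for the filter follows. Lemma 3 gives $\|k\|_1=O_P(n^{-1/2})$, so Lemma 4(c) with $p=1$ gives the claim for $\hat F$.

Finally, $\hat\Lambda(y)=h(G^{-1}(G_n(x)))$ with $x=\Lambda(y)$. Lemmas 3 and 4(d) give, uniformly over $|x|\le A$,
$$\hat\Lambda(y)-\Lambda(y)=n^{-1/2}\nu_n(x)/g(x)+K(x)+o_P(n^{-1/2}). \tag{8}$$
This is $O_P(n^{-1/2})$. □

**PROOF OF THEOREM 2.** Under Assumption 4, $a$ has only one representing pair $(\alpha,\beta)$. By compactness, $(\hat\alpha,\hat\beta)$ is consistent. The map $(\alpha,\beta)\mapsto\pi\in\ell^1$ is smooth near the true pair. Its derivative is injective, because $\dot\alpha/\alpha=\dot\beta/\beta$ and $\dot\alpha(1)=0$ force $\dot\alpha=\dot\beta=0$. The range $\mathcal B_0$ of the derivative is a linear subspace of the closed cone $\mathcal B$. We have $b=b^0+O_P(\delta^2)$, where $b^0\in\mathcal B_0$ is the image of $(\hat\alpha-\alpha,\hat\beta-\beta)$.

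Let $\mathcal V$ be the linear space of pairs in $L^{3/2}\times\mathcal B_0$ satisfying (6). Let $\Pi$ be the orthogonal projection onto the closure of $\mathcal L\mathcal V$. Pairs $(v_*,b_*)\in\mathcal V$ with $v_*\in C_c^\infty$ are dense in $\mathcal V$. For each of them, Assumption 4 provides candidates with perturbation $n^{-1/2}(v_*,b_*+o(1))$. By Lemmas 4(c) and 5(b), their criterion is
$$n^{-1/2}\{\|Z_n+\mathcal L(v_*,b_*)\|+o_P(1)\}.$$

Since $Z_n$ is tight, finitely many points $\mathcal L(v_*,b_*)$ approximate $-\Pi Z_n$ to any given accuracy with high probability. Comparing $\hat\theta$ with the corresponding candidates gives
$$\|Z_n+n^{1/2}\mathcal L(v,b^0)\|\le\|Z_n-\Pi Z_n\|+o_P(1).$$
By Pythagoras' theorem, $n^{1/2}\mathcal L(v,b^0)=-\Pi Z_n+o_P(1)$.

Lemmas 8(b) and 2(b) show that, on $\mathcal V$, both $gK$ and the filter perturbation are bounded linear functions of the value of $\mathcal L$. These maps extend to the closure of $\mathcal L\mathcal V$. Composing them with $-\Pi$ defines $\Gamma_1$ and $\Gamma_2$. The theorem follows from (8) and Lemma 5(b). □

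**LEMMA 1.** *The derivative of $\tilde G^{-1}\circ\Phi$ lies between two positive constants that depend only on $\Theta$. Consequently $c\le h'\le C$, $|h(0)|\le C$ and $g\ge c\bar G$.*

PROOF. We drop the tildes. The variable $X_0$ is a function of independent standard normals with Lipschitz constant $M(\sum a_j^2)^{1/2}\le C$. The Gaussian isoperimetric inequality [Borell (1975)] gives $\Phi^{-1}(G(x+s))\ge\Phi^{-1}(G(x))+s/C$ for $s>0$. This is the upper bound.

The function $I=\Phi'\circ\Phi^{-1}$ is concave and symmetric about $1/2$, and (3) gives $f\le MI(F)$. Some coefficient has $|a_j|\ge c$. Writing $X_0=a_j\varepsilon_{-j}+W$, Jensen's inequality gives
$$g(x)\le C\,EI\{F((x-W)/a_j)\}\le CI(G(x)).$$
This is the lower bound. The consequences follow from $Eh(X_0)=0$ and $I(u)\ge c\min(u,1-u)$. □

We shall twice use the following result [Ambrosio, Gigli and Savaré (2008), Theorem 8.3.1]. Let $\mu_s$ be a weakly continuous curve of laws with finite $p$th moments, $p>1$. If $\frac{d}{ds}\int\chi\,d\mu_s=\int\chi'V_s\,d\mu_s$ for all $\chi\in C_c^\infty$, then
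$$W_p(\mu_0,\mu_1)\le\int_0^1\|V_s\|_{L^p(\mu_s)}\,ds. \tag{9}$$

**LEMMA 2.** *Let $1<p<\infty$.*

(a) *Weak convergence in $L^p(F)$ implies convergence in $\|\cdot\|_{-,p}$.*

(b) *For $v\in L^p$ and $b\in\ell^1$, $\ \|K\|_p+\sup|gK|+\sup|(gK)'|\le C(\|v\|_{-,p}+|b|)$.*

(c) *For every candidate, $\|k\|_p\le C(\|v\|_{-,p}+|b|)$.*

PROOF. (a) It suffices to show that the functions $\chi$ defining the weak norm form a precompact subset of $L^q(F)$. By the bi-Lipschitz change of variable in (3), we may take $F=\Phi$. These functions are locally bounded and equicontinuous. Integration by parts on each half-line gives
$$\int|x||\chi|^q\,d\Phi\le q\int|\chi|^{q-1}|\chi'|\,d\Phi+|\chi(0)|^q\le C,$$
which controls the tails.

(b) Write $K(X_0)=\sum_jE[v_j(\varepsilon_{-j})\mid X_0]$, where $v_j(e)=a_jv(e)-(a*a*b)_je$. Then $\sum_j\|v_j\|_{-,p}\le C(\|v\|_{-,p}+|b|)$.

For each $j$ write $X_0=a_j\varepsilon_{-j}+W$. By Assumption 2, $W$ contains a term $a_i\varepsilon_{-i}$ with $|a_i|\ge c$. For smooth $\chi$ with $\|\chi(X_0)\|_q\le1$, put $\bar\chi(e)=E\chi(a_je+W)$. Integration by parts in $\varepsilon_{-i}$ gives
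$$\bar\chi'(e)=(a_j/a_i)\,E[\chi(a_je+W)\psi'(\varepsilon_{-i})]. \tag{10}$$
By Hölder's inequality, $\|\bar\chi\|_q+\|\bar\chi'\|_q\le C$. Duality now gives $\|E[v_j(\varepsilon_{-j})\mid X_0]\|_p\le C\|v_j\|_{-,p}$.

The $j$th term of $gK(x)$ is $E[v_j(\varepsilon_{-j})g_W(x-a_j\varepsilon_{-j})]$, where $g_W$ is the density of $W$. This density and its first two derivatives are bounded uniformly in $j$. The remaining bounds follow.

(c) Changing the filter costs $C|b|$ in $W_p$. With the filter $a$ fixed, change the innovations from $F$ to $\tilde F$ one at a time. At step $j$ use the curve
$$X^s=a_j\{\varepsilon_{-j}+sv(\varepsilon_{-j})\}+W,\qquad 0\le s\le1.$$
Its velocity in (9) is $a_jE[v(\varepsilon_{-j})\mid X^s]$. Each innovation in $W$ has law $F$ or $\tilde F$. The calculation (10) therefore applies, with the additional bounded factor $1+sv'(e)$. So step $j$ costs at most $C|a_j|\|v\|_{-,p}$, and we sum over $j$. □

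**LEMMA 3.** *Let $\gamma=1/120$. As $\delta\to0$, $\|k-K\|_{4/3}=O(\delta^{1+\gamma})$. Uniformly on compact sets, $k-K=O(\delta^{1+\gamma})$ and $k'\to0$.*

PROOF. Replace the summands of $X_0$ one at a time by those of the candidate. For small $\delta$, the remaining sum always has a density that is bounded together with its derivative. Hence $\sup|\tilde G-G|+\sup|\tilde g-g|\le C\delta$. By Lemma 2(b), the function $Q=\tilde G-G+gK$ has $|Q'|\le C\delta$.

The variable $(\tilde a*\{\varepsilon+v(\varepsilon)\})_0$ has law $\tilde G$. It equals $X_0+(a*\{v(\varepsilon)-b*X\})_0$ up to $O(\delta^2)$ in $L^{3/2}$. Let $\chi'$ be a smooth probability kernel of width $\sigma$ centered at $x$. A first-order expansion of $\chi$ gives $|\int\chi'Q|\le C(\delta/\sigma)^{3/2}+C\delta^2/\sigma$. Also $|Q(x)-\int\chi'Q|\le C\delta\sigma$. Taking $\sigma=\delta^{1/5}$ yields $\sup|Q|\le C\delta^{6/5}$.

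Now use $\tilde G(x+k(x))=G(x)$. Where $g(x)\ge\delta^{1/10}$, it gives first $|k|\le C\delta^{9/10}$ and then $|k-K|\le C\delta^{11/10}$. The complementary set has probability $O(\delta^{1/10})$ by Lemma 1. Since $\|k\|_{3/2}+\|K\|_{3/2}\le C\delta$, Hölder's inequality bounds its contribution to $\|k-K\|_{4/3}$ by $C\delta^{1+1/120}$. Finally, $k'=g/(\tilde g\circ h)-1$. □

**LEMMA 4.** (a) *If $U$ is a Hilbert-valued function of at most $s\ge1$ innovations, then for all $x$ and $j$,*
$$E\|n^{1/2}(P_n-E)\{UJ_x(X_j)\}\|\le Cs\|U\|_4\,\bar G(x)^{1/8}.$$

(b) *We have $E\int|\nu_n|^{3/2}g^{-1/2}dx\le C$, $\ EW_{3/2}^{3/2}(G_n,G)\le Cn^{-3/4}$, and $EP_n|\kappa_j|^{3/2}\le C(1+|j|)n^{-3/4}$.*

(c) *For $p\in\{1,3/2\}$,*
$$(P_n|\tilde e_j-\varepsilon_j|^p)^{1/p}\le C(\|k\|_p+|b|)+n^{-1/2}\Omega_{n,j},$$
*where $\Omega_{n,j}$ does not depend on the candidate and $E\Omega_{n,j}^{3/2}\le C(1+|j|)$. In particular, $W_p(\tilde F_n,F)\le C(\|k\|_p+|b|)+O_P(n^{-1/2})$, uniformly over $\Theta$.*

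(d) *$\nu_n$ converges weakly in the supremum norm to a continuous centered Gaussian process.*

PROOF. Let $V^{(t)}$ be $V$ with $\varepsilon_t$ replaced by an independent copy, as in Wu (2005). The Efron–Stein and Young inequalities give
$$\|n^{1/2}(P_n-E)V\|_2\le\sum_t\|V-V^{(t)}\|_2. \tag{11}$$
With any one summand removed, $X_0$ still has a bounded density. Hence
$$P\{J_x(X_0)\ne J_x(X_0^{(t)})\}\le C\min\{\bar G(x),\rho^{|t|}\}.$$
Together with (11) and Hölder's inequality, this proves (a). It also gives $E\nu_n(x)^2\le C\bar G(x)^{3/4}$. The first expectation in (b) is therefore at most $C\int\bar G^{1/16}dx<\infty$.

Apply (9) to $(1-s)G+sG_n$, with velocity $(G-G_n)/\{(1-s)g\}$ off the atoms and zero on them. This gives
$$W_p^p(G_n,G)\le p^p\int|G_n-G|^pg^{1-p}dx$$
[compare Bobkov and Ledoux (2019)], and so proves the second bound. The same bound holds for the empirical distribution of the innovations.

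For $1\le s\le n$, monotonicity gives $|G^{-1}(u)-X_s|\ge|\kappa_s|$ on half of the interval of length $1/n$ centered at $R_s$. Hence $P_n|\kappa_0|^{3/2}\le2W_{3/2}^{3/2}(G_n,G)$. A shift by $j$ introduces at most $|j|$ indices outside the sample. This proves (b).

For (c), use
$$|\tilde e_t-\varepsilon_t|\le C\sum_s\rho^{|t-s|}\{|k(X_s)|+|b||X_s|+|\kappa_s|\}.$$
For a function $\chi$ with Lipschitz constant $C$, we have $(P_n|\chi(X_0)|^p)^{1/p}\le\|\chi\|_p+CW_p(G_n,G)$. Apply this at each lag, to $k$ and to the identity, and use (b).

Part (d) follows from Berkes, Hörmann and Schauer (2009). Their result covers stationary functions of iid variables that have a Lipschitz marginal distribution function, provided that, for some $A>4$, functions of the innovations within distance $m$ approximate them to within $m^{-A}$ outside an event of probability $m^{-A}$. Truncating the filter gives geometric bounds. □

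**LEMMA 5.** (a) *For each $m\ge1$, uniformly over candidates with $\delta$ sufficiently small,*
$$\Delta_{n,m}(\tilde\theta)=\mathcal L_m(v,b)+O_P(n^{-1/2}+\delta^{1+\gamma}).$$

(b) *The pair $(\nu_n,Z_n)$ converges weakly to a tight centered Gaussian element. Uniformly over $\delta\le n^{-1/2}\log^2n$,*
$$\Delta_n(\tilde\theta)=n^{-1/2}Z_n+\mathcal L(v,b)+o_P(n^{-1/2}).$$

PROOF. By the definition of $T$, there are weights $\mu_j\ge\|D_jT(\varepsilon)\|_4$ with $\sum_j(1+|j|)\mu_j<\infty$ such that
$$\Big\|T(e')-T(e)-\sum_jD_jT(e)(e_j'-e_j)\Big\|\le\exp\{\eta\max(e_0^2,e_0'^2)\}\sum_j\mu_j|e_j'-e_j|^{3/2}.$$
The exponential factor is needed only for $T_0$. Take $e=\varepsilon$, with $e'=\tilde e$ in the first term of $\Delta_n$ and $e'=\varepsilon+v(\varepsilon)$ in the second. For $m\ge1$ the remainders are $O_P(\delta^{3/2}+n^{-3/4})$, by Lemma 4(c).

For $T_0$, write $\varepsilon_t=F^{-1}(\Phi(N_t))$. By the choice of $\eta$, the exponential factor is $O(n^{1/20})$ when $|N_t|\le2(\log n)^{1/2}$. This holds for all $1\le t\le n$ with probability tending to one, and its failure contributes $O(n^{-1})$ to the expectation. So the remainders in (b) are $o_P(n^{-1/2})$.

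It remains to evaluate $\sum_jP_n\{D_jT(\varepsilon)(\tilde e_j-\varepsilon_j)\}$. We use
$$\tilde e-\varepsilon=\{\pi*k(X)+b*X\}+\pi*\{h(X+\kappa)-h(X)\}+b*\{h(X+\kappa)-X\}.$$
By Hölder's inequality, the third part contributes $O_P(\delta^2+\delta n^{-1/2})$.

By Lemma 3, the contribution of the first part has mean $\sum_jE[D_jT\,\xi_j]+O(\delta^{1+\gamma})$. Use $\chi(X)=\chi(0)+\int\chi'(x)J_x(X)dx$ for $\chi=k$ and for the identity. By Lemma 4(a), the fluctuation about the mean is at most
$$n^{-1/2}\Big\{(|k(0)|+|b|)O_P(1)+\int|k'(x)|\Omega_n(x)\,dx\Big\},$$
where $\Omega_n$ does not depend on the candidate and $E\Omega_n(x)\le C\bar G(x)^{1/8}$. This is always $O_P(n^{-1/2})$. In case (b) it is $o_P(n^{-1/2})$, by Lemma 3 and dominated convergence.

The second part contributes $O_P(n^{-1/2})$ by Lemma 4(b), which completes (a). In case (b), uniformly over sample points with $|X_s|\le A$,
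$$h(X_s+\kappa_s)-h(X_s)=n^{-1/2}\{\nu_n(X_s)/g(X_s)+o_P(1)\}.$$
By Lemma 4(d), $\nu_n/g$ can be approximated on $[-A,A]$, with high probability, by one of finitely many fixed functions. The ergodic theorem applies to each of them. Put
$$\bar U(x)=\sum_{i,j}\pi_{j-i}E[D_jT(\varepsilon)\mid X_i=x],$$
so that $\|\bar U\|_4<\infty$. These sample points contribute $n^{-1/2}\int_{-A}^A\bar U\nu_n\,dx+o_P(n^{-1/2})$.

Indices outside the sample contribute $O_P(n^{-1})$. For $|x|>A$, apply Hölder's inequality with exponents $3$ and $3/2$, together with Lemma 4(b). After multiplication by $n^{1/2}$, both the omitted sample terms and the omitted part of the integral tend to zero in probability as $A\to\infty$, uniformly in $n$. We obtain the expansion in (b), with
$$Z_n=n^{1/2}(P_n-E)T(\varepsilon)+\int\bar U\nu_n\,dx+o_P(1).$$

The first term is tight, because its $T_0$ component is an iid sum with finite second moment and its other components have summable variance bounds. Its finite-dimensional projections are jointly asymptotically normal with those of $\nu_n$. Indeed, (11) permits approximation by functions of finitely many innovations, to which the central limit theorem for finitely dependent sequences applies. The truncation above then gives the joint limit with the integral. □

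In the next two proofs we use Pexider's elementary fact: if $\chi$ is continuous, $c_1c_2\ne0$, and $\chi(c_1x_1+c_2x_2)$ is a function of $x_1$ plus a function of $x_2$, then $\chi$ is affine. We also use that the law of $X$ has full support in the space $\{x:\sum_j|x_j|/(1+j^2)<\infty\}$. This holds for $\varepsilon$, and convolution by $a$ is an isomorphism of that space. For a lag $L\ne0$, put
$$w_t=\pi_t\pi_{t-L},\qquad \Sigma_L=\sum_tw_t\psi''(\varepsilon_t).$$
Put $\partial_i=\sum_t\pi_{t-i}D_t$, so that $\partial_iX_j=1(i=j)$.

**LEMMA 6.** *If a candidate makes $\tilde\varepsilon=\tilde\pi*h(X)$ iid with distribution $\tilde F$, then $\tilde\theta=\theta$.*

PROOF. We first show that $h$ is affine.

*Step 1: both filters causal and invertible.* We have $X_0=Z+a_0\varepsilon_0$ and $h(X_0)=\tilde Z+\tilde a_0\tilde\varepsilon_0$, where $Z,\tilde Z$ are functions of the past and each innovation is independent of the past. Comparing conditional quantiles shows that $h(Z+x)-h(Z+x')$ is nonrandom for all $x,x'$. Since $Z$ has full support, $h$ is affine. Moreover $\tilde\varepsilon_t$ is a multiple of $\varepsilon_t$, as both are multiples of the prediction error. The argument also applies with time reversed. By Assumption 3, we may suppose from now on that $F$ is not normal, so that $\psi''$ is not constant.

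*Step 2: an identity.* For a compactly supported $C^1$ function $V$ of finitely many $X_j$, integration by parts gives $E\partial_0V=E[V\sum_t\pi_t\psi'(\varepsilon_t)]$. Apply the corresponding formula for $h(X)$ to $Vh'(X_0)$. Comparing the two formulas gives
$$\sum_t\pi_t\psi'(\varepsilon_t)+\frac{h''(X_0)}{h'(X_0)}=h'(X_0)\sum_t\tilde\pi_t\tilde\psi'(\tilde\varepsilon_t).$$
By continuity and full support, this holds identically in $X$. Differentiate with respect to $X_L$. With $H_t=h'(X_t)$,
$$\Sigma_L=H_0H_L\tilde\Sigma_L. \tag{12}$$

*Step 3: $\pi$ has infinite support.* Suppose that $H_0$ is not constant. Let $L\to\infty$ through lags with $w\ne0$, and divide both $\Sigma_L$ and $\tilde\Sigma_L$ by $\|\Sigma_L\|_2$. Since $\Sigma_L$ is a weighted sum of bounded iid variables, its fourth moment stays bounded. Hence $E|\Sigma_L|\ge c$, and (12) gives $E|\tilde\Sigma_L|\ge c$.

Along a subsequence, $\Sigma_L$ and its shift by $-L$ converge weakly in $L^2$ to limits $S$ and $S'$. Both limits are additive in the $\varepsilon_t$. Let $U,V$ be bounded functions of the process, and let $V_L$ be the shift of $V$ by $L$. Then
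$$E[UV_L\Sigma_L]\to E[US]\,EV+EU\,E[VS']-EU\,EV\,ES.$$
This follows from independence when $U,V$ involve finitely many innovations, and in general by approximation. The analogous formula holds for $\tilde\Sigma_L$. By (12), the limit is therefore zero whenever $E[UH_0]=E[VH_0]=0$.

Fix such a $V$ with $EV=1$ and let $U$ vary. We find that $S$ is an affine function of $H_0$. If its slope were nonzero, $h'(X_0)$ would be additive in the innovations. Then $h'$ would be affine and bounded, hence constant. So $S$ is constant. By symmetry, so are $S'$ and the two limits for $\tilde\Sigma_L$; note that $\tilde a$ is nontrivial because $\tilde\Sigma_L\ne0$.

Thus, in both sums, the centered terms within any fixed distance of $0$ or $L$ tend to zero. Each sum is therefore asymptotically independent of $(H_0,H_L)$. Taking absolute values in (12),
$$o(1)=E[(H_0-EH_0)|\Sigma_L|]=\operatorname{Var}(H_0)\,EH_0\,E|\tilde\Sigma_L|+o(1).$$
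This is a contradiction.

*Step 4: $\pi$ has finite support.* Let $L$ be the distance between its extreme indices. Then $\Sigma_L$ has a single term, whose argument is a linear combination of $X_0,\dots,X_L$ involving both endpoints. If $\tilde F$ were normal, $\tilde\Sigma_L$ would be constant. Then (12) would make $\log|\psi''|$ affine and bounded, hence constant, which is excluded. So $\tilde F$ is not normal. By (12) at lags $L$ and larger, the support of $\tilde\pi$ has the same span, and $\tilde\Sigma_L$ also has a single term.

If either sum depends on an intermediate $X_j$, then both do. Taking the supremum of the absolute values in (12) over that coordinate shows that $h'(x_0)h'(x_L)$ is constant, so $h$ is affine.

Otherwise, when sampled every $L$ steps, both processes are first-order autoregressions, running forward or backward in time. Step 1 covers equal directions. For opposite directions, let the sampled $X$ run forward with coefficient $\phi$, and let $h(X)$ run backward with coefficient $\tilde\phi$. Put $m=E[X_0h(X_0)]>0$. For $\chi\in C_c^1$, the two representations give, as $t\to\infty$,
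$$\tilde\phi^{\,t}E[h(X_0)\chi(X_0)]=E[h(X_0)\chi(X_{tL})]=\phi^t\{mE\chi'(X_0)+o(1)\}.$$
Hence $\tilde\phi=\phi$ and $-g'/g=h/m$. By symmetry, $-(\tilde g'/\tilde g)(h(x))=x/m$. Since $g=(\tilde g\circ h)h'$, the function $y(x)=xh'(x)-h(x)$ satisfies
$$m(\log h')'=y,\qquad y'=xh'y/m.$$
So $y(x)=y(0)\exp\{\int_0^xth'(t)\,dt/m\}$, and the exponent is nonnegative. Since $\log h'$ is bounded, we must have $y(0)=0$. Thus $h$ is affine.

*Step 5: conclusion.* By centering, $h(x)=\lambda x$ with $\lambda>0$. Then $\varepsilon=c*\tilde\varepsilon$ for the filter $c=\lambda^{-1}\pi*\tilde a$. This filter has only one nonzero coefficient. In the case of Step 1 we have already seen this. For nonnormal $F$ it is classical [Findley (1986)]. It also follows from (12), applied to the two representations of $\tilde\varepsilon$, which gives $\sum_tc_tc_{t-L}\psi''(\varepsilon_t)=0$ for all $L\ne0$. The normalization of the filters now gives $\tilde a=a$, and (2) gives $\lambda=1$. □

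**LEMMA 7.** *Let $v\in L^p(F)$, $p>1$, satisfy (6), and let $b\in\mathcal B$. If $\mathcal L_m(v,b)=0$ for all $m\ge1$, then $v=0$ and $b=0$.*

PROOF. By Fourier inversion and approximation,
$$\sum_tE[D_tU\,\zeta_t]=0 \tag{13}$$
for every bounded $C^1$ function $U$ of finitely many innovations with bounded derivatives. In particular, $v(\varepsilon_0)=E[\xi_0\mid\varepsilon_0]$.

*Step 1: regularity.* In the notation of Lemma 2(b), let $K_j(X_0)=E[v_j(\varepsilon_{-j})\mid X_0]$. Differentiating the convolution gives, for $l\le4$,
$$\frac{(gK_j)^{(l)}}{g}(X_0)=a_i^{-l}E\Big[v_j(\varepsilon_{-j})\frac{f^{(l)}}{f}(\varepsilon_{-i})\,\Big|\,X_0\Big].$$
The ratios $f^{(l)}/f$ have all moments. So do the ratios $g^{(l)}/g$, by the same formula with $v_j=1$. Hence $K$ has four weak derivatives in $L^{p'}(G)$ for $1<p'<p$. Differentiating $v=E[\xi_0\mid\varepsilon_0]$ gives the same property for $v$. In particular, both functions are $C^3$.

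Steps 2–5 show that $K$ is affine.

*Step 2: one-sided filters.* Suppose that $a,\pi,b$ vanish at negative lags. In (13) take $U=\chi(\varepsilon_0)V$, where $E\chi=0$ and $V$ depends on the past. The terms with $t<0$ vanish by independence, so $E[\chi'(\varepsilon_0)V\zeta_0]=0$. Hence $\zeta_0=0$. For $u<0$ with $a_{-u}\ne0$, we obtain
$$0=D_uD_0\zeta_0=a_{-u}K''(X_0).$$
The argument also applies with time reversed. This covers $\mathcal A_+$, so in Steps 3–5 we assume that $F$ is not normal.

*Step 3: an identity.* Put $\sigma_t=\psi'(\varepsilon_t)\zeta_t-D_t\zeta_t$, so that (13) reads $\sum_tE[U\sigma_t]=0$. Take $U=D_u^*D_s^*V$, where $D_s^*=\psi'(\varepsilon_s)-D_s$ and $V$ is smooth with compact support in finitely many coordinates, including $u$ and $s$. By Step 1 and the decay of the filters, $\sum_t\|D_uD_s\sigma_t\|_1$ is bounded uniformly in $u,s$. Integration by parts therefore gives $\sum_tD_uD_s\sigma_t=0$. Taking linear combinations, $\sum_t\partial_0\partial_L\sigma_t=0$.

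Both $\xi_t$ and $D_t\xi_t$ are sums of functions of single $X_j$, so $\partial_0\partial_L$ annihilates them. Also $\partial_i\xi_t=\pi_{t-i}K'(X_i)+b_{t-i}$. With $\dot w_t=\pi_tb_{t-L}+b_t\pi_{t-L}$, we obtain
$$\begin{aligned}0={}&\sum_t\{w_t(v'-\psi'v)''(\varepsilon_t)+\dot w_t\psi''(\varepsilon_t)\}\\&+\sum_tw_t\psi'''(\varepsilon_t)\xi_t+\{K'(X_0)+K'(X_L)\}\Sigma_L.\end{aligned} \tag{14}$$

*Step 4: $\pi$ has infinite support.* The rational function $\pi(z)$ then has a finite nonzero pole, so $\limsup_{|j|\to\infty}|\pi_j|^{1/|j|}>0$. Along some sequence $|L|\to\infty$ we therefore have $\max_t|w_t|\ge\rho_0^{|L|}$ for a fixed $\rho_0>0$. Let $s$ attain this maximum. Since $|w_t|\le C\rho^{|t|}$,
$$\sum_t|w_t|\le C|L||w_s|.$$
Replacing $L$ by $-L$ replaces $s$ by $s-L$. We may thus assume that $|s|\ge|L|/2$.

Fix $u$ with $a_{-u}\ne0$. Apply $D_uD_s$ to (14) and divide by $w_s$. The first sum is additive in the innovations and disappears. The second contributes, in $L^1$, at most
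$$C\Big(\|D_u\xi_s\|_1+\|D_s\xi_u\|_1+\sum_t\|D_uD_s\xi_t\|_1\Big)\le C|s|\rho^{|s|}\to0.$$
In the last product of (14), every term containing $a_{-s}$ or $a_{L-u}$ is $O(|L|\rho^{|L|/2})$. Only two terms remain:
$$a_{-u}K''(X_0)\psi'''(\varepsilon_s)+\frac{w_u}{w_s}a_{L-s}K''(X_L)\psi'''(\varepsilon_u)\to0\quad\text{in }L^1.$$

Multiply by $V\psi'''(\varepsilon_s)$, where $V$ is bounded and $E[V\psi'''(\varepsilon_u)]=0$, and take expectations. Both $s$ and $L$ move away from the origin. By approximation with functions of finitely many innovations, the second expectation tends to zero and the first tends to
$$a_{-u}E[VK''(X_0)]\,E[\psi'''(\varepsilon_0)^2].$$
The last factor is positive because $F$ is not normal. Hence $K''(X_0)=\lambda\psi'''(\varepsilon_u)$ for some constant $\lambda$. Varying a second innovation in $X_0$ shows that $K''$ is constant. Since $\psi''$ is bounded and not constant, $\psi'''$ is not constant. Thus $\lambda=0$.

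*Step 5: $\pi$ has finite support.* Let its extreme indices be $j_0<j_1$. For $L>j_1-j_0$ we have $w=0$, and (14) forces $\dot w=0$. Taking $t=j_0+L$ and $t=j_1$ shows that $b$ is supported on $[j_0,j_1]$.

If $\pi$ has only two nonzero coefficients, the one of larger modulus has index $0$, because the winding number is zero. Step 2 then applies.

Otherwise take $L=j_1-j_0$, so that only $t=j_1$ contributes to (14). By continuity and full support, the expression
$$\psi'''(e)\sum_{i=0}^L\{\pi_{j_1-i}K(x_i)+b_{j_1-i}x_i\}+\psi''(e)\{K'(x_0)+K'(x_L)\}$$
is constant on each hyperplane $\sum_i\pi_{j_1-i}x_i=e$. Choose $e$ with $\psi'''(e)\ne0$, and choose $0<i<L$ with $\pi_{j_1-i}\ne0$. Vary $x_0$ and $x_L$, solving for $x_i$. Pexider's fact shows that $K$ is affine.

*Step 6: conclusion.* Now $v=E[\xi_0\mid\varepsilon_0]$ is affine, so (6) gives $v=0$. With $c=b*a$, it follows that $\zeta_t=\sum_{j\ne0}c_j\varepsilon_{t-j}$. In (13) take $U=\chi_1(\varepsilon_0)\chi_2(\varepsilon_{-j})$ with centered factors and $j\ne0$. This gives
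$$c_jE\chi_1'\,E[\varepsilon\chi_2]+c_{-j}E[\varepsilon\chi_1]\,E\chi_2'=0.$$
If $F$ is not normal, we can arrange $E[\varepsilon\chi_1]=0$ and $E\chi_1'=E[\psi'\chi_1]\ne0$. If $\mathcal A_+$ is used, then $c_{-j}=0$ for $j>0$. In either case $c_j=0$ for all $j\ne0$. So $b=c_0\pi$, and $\sum_jb_j=0$ gives $b=0$. □

**LEMMA 8.** (a) *For $1<p<\infty$ and $\tau>0$, there is an $N$ such that, for all $v\in L^p(F)$ and $b\in\mathcal B$,*
$$\|v\|_{-,p}+|b|\le\tau\|v\|_p+N\Big\{|Ev|+|E(vF)|+\sum_{m=1}^N|\mathcal L_m(v,b)|\Big\}.$$

(b) *There is a $p\in(1,3/2)$ such that $\|v\|_{-,p}+|b|\le C\|\mathcal L(v,b)\|$ for all $b\in\mathcal B$ and all $v\in L^{3/2}$ satisfying (6).*

PROOF. (a) Otherwise there are pairs $(v_N,b_N)$ with $\|v_N\|_{-,p}+|b_N|=1$ and $\|v_N\|_p\le1/\tau$, for which the expression in braces is at most $1/N$. Along a subsequence, $v_N$ converges weakly in $L^p$ and $b_N$ converges in $\mathcal B$. The limit is nonzero by Lemma 2(a). This contradicts Lemma 7.

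(b) Put $\bar\zeta(e)=E[\zeta_0\mid\varepsilon_0=e]$. Then $E\bar\zeta=0$ and $\mathcal L_0(v,b)(u)=\exp(\eta u^2)E[\bar\zeta J_u]$. Hence
$$|E[\bar\zeta\chi]|=\Big|\int\chi'(u)E[\bar\zeta J_u]\,du\Big|\le\|\mathcal L_0(v,b)\|\Big(\int\chi'(u)^2\exp(-2\eta u^2)\,du\Big)^{1/2}.$$
Since $f(u)\ge c\exp(-Cu^2)$, Hölder's inequality bounds the last factor by $C\|\chi'\|_q$ when $q>3$ is large enough. For the conjugate exponent $p$,
$$\|\bar\zeta\|_{-,p}\le C\|\mathcal L_0(v,b)\|.$$

Let $\bar v=v+\bar\zeta=E[\xi_0\mid\varepsilon_0]$. By Lemma 2(b), $\|\bar v\|_p\le C(\|v\|_{-,p}+|b|)$. Apply part (a) to $(\bar v,b)$. Each functional in the braces is continuous for $\|\cdot\|_{-,p}$, by Lemma 2(b) and the smoothness of $T_m$ and $F$. Replacing $\bar v$ by $v$ there, and on the left side, costs at most a multiple of $\|\bar\zeta\|_{-,p}$. We obtain
$$\|v\|_{-,p}+|b|\le C\tau(\|v\|_{-,p}+|b|)+C_\tau\|\mathcal L(v,b)\|.$$
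Taking $\tau=1/(2C)$ completes the proof. □
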